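# When Linear Sketches Are Bayes-Optimal for Volume Estimation in Data Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bayesian sketches use a prior on key volumes to get better estimates from a table of linear counters. However, a prior could also guide how the stream is stored, and an offline encoder can describe volumes to any fixed fraction of their standard deviation with a constant number of bits per key. This raises the question of how much accuracy is lost by committing to linear counters.

We answer this question for one-pass algorithms on randomly ordered, insertion-only streams with $n$ known keys. Volumes are i.i.d. with location $\mu$ and scale $\sigma$, and $n,\sigma\to\infty$. If $\sigma^2=o(\mu)$, nothing is lost. For every fixed prior shape of finite variance and finite differential entropy, the best algorithm with $\rho n\log_2\sigma$ bits has the same limiting squared or absolute error as the best linear sketch with $\rho n$ real counters. This optimum can be approached with queries that read a constant number of counters. For shifted Poisson volumes, the optimal normalized squared error is $1-\rho$ for $0<\rho<1$, and a one-row CCB-Sketch attains it. If $\sigma^2/\mu\to\infty$, the equivalence fails: a nonlinear algorithm that reads timestamps has vanishing normalized error for every $\rho>0$.

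## 1 INTRODUCTION

Per-key volume estimation asks for the total volume of each key in a stream, given too little memory to count all keys exactly. Da Dalt, Scherrer and Perrig [7] treat this task as Bayesian inference. Their CCB-Sketch combines a prior with counter values and counter cardinalities. On Poisson traces, it comes close to much slower decoders that reconstruct all volumes jointly. They propose studying other priors and stronger inference methods.

Such comparisons keep the counters linear and vary the decoder. The underlying question is broader: *given a prior and $S$ bits, what is the best accuracy of any streaming algorithm?* An algorithm might round its counters, quantize many keys jointly, or move memory between keys as the stream unfolds. The potential gain is unbounded, because a counter occupies about $\log_2\sigma$ bits while an offline description needs $O(1)$ bits per key.

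We show that the availability of this gain depends on the *dispersion* $\sigma^2/\mu$ of the prior (Table 1).

**Table 1: Limiting optimal error over all one-pass algorithms in the model of §2.1. $L_q$ is the optimal error of real linear sketches, $D_q$ is the offline distortion-rate function, and $q\in\{1,2\}$ is the error exponent.**

| Prior | Bits per key | Error | Theorem |
|---|---|---|---|
| $\sigma^2/\mu\to0$, shape of finite entropy | $\rho\log_2\sigma$ | $L_q(\rho)$ | 1 |
| Shifted Poisson, $q=2$, $\rho<1$ | $\rho\log_2\sigma$ | $1-\rho$ | 2 |
| $\sigma^2/\mu\to\infty$ | $\rho\log_2\sigma$ | $0$ | 3(i) |
| $\sigma^2/(\mu\ln\sigma)\to\infty$, $n/\ln\sigma\to\infty$ | $\rho$ | $D_q(\rho)$ | 3(ii) |

Our contributions are as follows:

- **Optimality of linear sketches:** For concentrated priors (first row), we reduce every streaming algorithm to a linear sketch at an exchange rate of exactly $\log_2\sigma$ bits per counter (§5.1). The reduction uses neither deletions nor an adversarial order, and it allows any relative growth of $n$ and $\sigma$.
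- **Optimality of the CCB-Sketch:** On shifted Poisson traces, the family used in the first benchmark of [7], no one-pass algorithm asymptotically improves on the squared error of a one-row CCB-Sketch with short counters (§5.2).
- **The limit of linearity:** For dispersed priors, $o(\log\sigma)$ bits per key suffice. Under a logarithmically stronger condition, streaming matches offline compression (§5.3).

The main tools are a sharp bound on the memory needed to track a random walk and a dimension-free polarization inequality for Fisher information (§4).

## 2 BACKGROUND

### 2.1 Problem Definition

The keys are $1,\dots,n$ and are known to both the update and the query procedure. Our $n$ is the $\ell_0$ of [7]. The volumes $a_f$ are i.i.d. from one of two kinds of prior.

- A *location-scale prior* has $a_f=\max(0,\lfloor\mu+\sigma\xi_f\rfloor)$. The $\xi_f$ are i.i.d. from a fixed *shape* $\nu$ with mean 0 and variance 1. We assume that $(a_f-\mu)/\sigma-\xi_f\to0$ in $L^2$. This is automatic if $\sigma=o(\mu)$ or if $\mu+\sigma\xi_f\ge0$.
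- A *shifted Poisson prior* has $a_f=a_0+\mathrm{Poi}(\sigma^2)$ for an arbitrary integer $a_0\geq0$, and $\mu=a_0+\sigma^2$.

Key $f$ contributes $a_f$ unit items. Items have independent uniform timestamps in $[0,1]$ and arrive in timestamp order.

An *$S$-bit algorithm* has at most $2^S$ states. Its next state is an arbitrary function of its current state, the key and timestamp of the item, and a random seed. Its estimates $\hat a_f$ are arbitrary functions of the final state and the seed. The program and the seed are not charged as memory. For $q\in\{1,2\}$, its error is

$$\mathrm{err}_q=\frac1{n\sigma^q}\sum_f\mathbb E|\hat a_f-a_f|^q .$$

These are normalized versions of the absolute error and of the statistic $1-r^2$ reported in [7]. Let $\mathrm{OPT}_q(S)$ be the infimum over all $S$-bit algorithms. Lower bounds on $\mathrm{OPT}_q$ also apply to algorithms that see no timestamps or must handle every order.

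Our benchmark is the best error of a real linear sketch, known in compressed sensing as the sample-distortion function [9]:

$$L_q(\rho)=\inf\Big\{\tfrac1b\,\mathbb E\|\psi(A\xi)-\xi\|_q^q\;:\;b\ge1,\ m\le\rho b,\ A\in\mathbb R^{m\times b},\ \psi:\mathbb R^m\to\mathbb R^b\Big\},\tag{1}$$

where $\xi\sim\nu^{\otimes b}$. This function is nonincreasing and at most 1, and it vanishes for $\rho\ge1$. Block-diagonal stacking shows that it is midpoint convex. Hence it is convex on $[0,\infty)$ and continuous on $(0,\infty)$. For Gaussian $\nu$, the posterior covariance is the projection onto $\ker A$, so $L_2(\rho)=1-\rho$ on $[0,1]$.

All limits are along sequences with $n,\sigma\to\infty$. Entropies are in nats, and $h$ denotes differential entropy. The letter $g$, with or without decorations, denotes a standard Gaussian that is independent of the variables introduced before it. We write $\mathrm{mmse}(X\mid U)=\mathbb E|X-\mathbb E[X\mid U]|^2$, and $\preceq$ is the positive semidefinite order.

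### 2.2 Limits Established in Previous Work

*Reductions to linear sketches* go back to Ganguly [8] and Li, Nguyen and Woodruff [15]. Later work shortened the required streams [11, 12]. These reductions concern turnstile algorithms that are correct on all sufficiently long streams. Restricting the streams can make nonlinear algorithms much stronger [13]. Theorem 1 applies to a narrower class of tasks, but it assumes only average accuracy on one insertion-only distribution, and it preserves the leading constant of the memory.

*The coin problem* gives the closest memory lower bounds. Computing the majority of $K$ random bits with small constant error requires $\Omega(\log K)$ bits, and direct-sum versions are known [3, 4]. These results give the order of the memory, but neither the trade-off curve nor the form of an optimal algorithm. Wu, Wang and Deng [20] study the related cost of working memory in minimax mean estimation. Yang, Grover and Kar [21] show that squared error accumulates when Gaussian sums are requantized along a network. Their rate bounds are tight as the distortion tends to zero. Lemma 2 uses their accumulation identity and covers every constant fraction of the variance.

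*Counter Braids* [16] addresses exact recovery of i.i.d. volumes from shared counters. Our interest lies in budgets too small for exact recovery.

## 3 DATA STRUCTURES AND ALGORITHMS

### 3.1 Block Sketch

Fix an integer matrix $A\in\mathbb Z^{m\times b}$ and a decoder $\psi$. Divide the keys into blocks of $b$. For each block, store $A$ times its volume vector modulo $\Lambda=\lceil\sigma\ln\sigma\rceil$.

An *update* adds one column of $A$ to the counters of one block. A *query* reads these $m$ counters. It lifts each residue to the integer nearest to the corresponding entry of $\mu A\mathbf 1$, which gives a vector $V$. It then returns the relevant coordinate of $\mu\mathbf 1+\sigma\psi((V-\mu A\mathbf 1)/\sigma)$. The fewer than $b$ leftover keys are answered with $\mu$.

**Lemma 1.** *For every location-scale prior and all $\rho,\varepsilon>0$, there are fixed $A$ and $\psi$ whose block sketch eventually uses at most $\rho n\log_2\sigma$ bits and has $\mathrm{err}_q\le L_q(\rho)+\varepsilon$.*

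*Proof.* By continuity of $L_q$, choose $(A,\psi)$ with $m<\rho b$ and error below $L_q(\rho)+\varepsilon/2$. Bounded continuous functions are dense in $L^q$ of the law of $A\xi$, so we may take $\psi$ bounded and continuous. By dominated convergence, we may then take $A$ rational, and integral after rescaling.

The sketch uses at most $(m/b+o(1))n\log_2\sigma$ bits. By Chebyshev's inequality, the lifts of a block are correct with probability $1-o(1)$. Since $\psi$ is bounded and continuous, and $(a_f-\mu)/\sigma\to\xi_f$ in $L^2$, the error converges to that of $(A,\psi)$. □

### 3.2 One-Row CCB-Sketch

Distribute the keys as evenly as possible over $w\le n$ counters. Let $V$ and $C$ be the volume and cardinality of the counter of key $f$, and let $\ell_1$ be the total stream volume. With one row, prior mean $\ell_1/n$ and prior parameter $\chi_p=1/n$, Equation 3 of [7] becomes

$$\hat a_f=\frac{(n-1)V/(C-1)}{n+(n-C)/(C-1)}=\frac VC .$$

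We use the right-hand side also for $C=1$. The cardinalities are fixed by the assignment and need no storage. Counters are stored modulo $\Lambda$ and lifted as in §3.1.

For $0<\rho<1$, a budget of $\rho n\log_2\sigma$ bits allows $w=(\rho-o(1))n$, so $C=O(1)$. With exact counters, the keys of one counter have total expected squared error $(C-1)\mathrm{Var}(a_f)$. A lift is wrong only if $|V-C\mu|\ge\Lambda/2$, and it is then off by at most $2|V-C\mu|$. By uniform integrability, wrong lifts contribute $o(\sigma^2)$. For both kinds of prior, therefore,

$$\mathrm{err}_2\to1-\rho.\tag{2}$$

### 3.3 Rotating Sketch

Fix a finite codebook in $\mathbb R^b$. Divide the keys into blocks of $b$, and divide the blocks evenly into $G$ groups. During the time window $[(i-1)/G,i/G)$, the sketch counts only the keys of group $i$, using counters that saturate at $\lceil\sigma^2\rceil$.

Let $\tilde a_f$ be $G$ times the count of $f$. Once the window has passed, the vector of values $(\tilde a_f-\mu)/\sigma$ of each block is replaced by the index of its nearest codeword in $\|\cdot\|_q$. This happens at the next item or at the end of the stream. The counters are then reused. A query returns $\mu$ plus $\sigma$ times the stored coordinate, or $\mu$ for a leftover key.

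## 4 WHAT A SMALL MEMORY FORGETS

Given an algorithm's state, the counts of the items it has already processed act as noise on the final volumes. We will show that this noise is large (§4.1), that it stays large under weak side information (§4.2), and that it hides everything outside a subspace (§4.3).

### 4.1 Tracking a Random Walk

**Lemma 2.** *Let $x_1,\dots,x_K\in\mathbb R^n$ have i.i.d. entries whose standardized law is within quadratic Wasserstein distance $\omega$ of $\mathcal N(0,1)$. Let $M_0$ be constant, and let $M_k$ be a discrete function of $(M_{k-1},x_k)$ with entropy at most $H$. Let $X$ be $\sum_kx_k$, standardized coordinatewise. Then*

$$\mathrm{mmse}(X\mid M_K)\ge(1-o(1))\,n-\frac{2H}{\ln K},$$

*where $o(1)$ depends only on $K$ and $\omega$ and vanishes as $K\to\infty$ and $\omega\to0$.*

*Proof.* We may assume $2H\le n\ln K$. First let the $x_k$ be standard Gaussian. Define

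$$Z_k=\mathbb E[x_1+\dots+x_k\mid M_k],\qquad e_k=Z_{k-1}+x_k-Z_k,\qquad\Delta_k=\mathbb E|e_k|^2 .$$

The conditional mean of $x_1+\dots+x_k$ given $(M_{k-1},x_k)$ is $Z_{k-1}+x_k$. Hence $\mathbb E[e_k\mid M_k]=0$, and $e_k$ is orthogonal to the previous estimation error. This gives the accumulation identity

$$K\cdot\mathrm{mmse}(X\mid M_K)=\sum_k\Delta_k .$$

Let $h_k(s)=h(Z_k+\sqrt s\,g)$, and let $p$ be the density of $y=Z_k+\sqrt s\,g$. The Hessian of $-\ln p$ is $I/s-\mathrm{Cov}(Z_k\mid y)/s^2\preceq I/s$. Since $\mathbb E[e_k\mid y]=0$, Gibbs' inequality and Taylor's theorem give

$$h_{k-1}(s+1)=h(y+e_k)\le-\mathbb E\ln p(y+e_k)\le h_k(s)+\frac{\Delta_k}{2s}.\tag{3}$$

Put $\ell=\lceil K/\ln K\rceil$ and fix $j\in\{\ell,\dots,K\}$. Chain (3) over $s=1,\dots,\ell$ with $k=j+1-s$. At the two ends of the chain,

$$h_{j-\ell}(\ell+1)\ge\tfrac n2\ln(2\pi e(\ell+1)),\qquad h_j(1)\le H+\tfrac n2\ln(2\pi e).$$

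Thus $n\ln(\ell+1)-2H\le\sum_{s=1}^\ell\Delta_{j+1-s}/s$. Summing over $j$ yields

$$(K-\ell+1)\,\big(n\ln(\ell+1)-2H\big)\le(1+\ln\ell)\sum_k\Delta_k,$$

which proves the Gaussian case.

In general, write each entry as the quantile transform of a standard Gaussian. Then $M_k$ is also the state of an algorithm that reads these Gaussians. The coupling errors are independent and centered, so $X$ is within $\omega\sqrt n$ of the standardized Gaussian sum in $L^2$. This changes the mmse by at most $2\omega n$. □

### 4.2 Replacing Side Information by Counters

The next lemma is a form of the pinning argument of [17, 18].

**Lemma 3.** *Let $X=(X_1,\dots,X_n)$ satisfy $I(X;U\mid B)\le\delta n$, and let $0<\varepsilon<1$. There is a fixed set $Q$ of at most $\varepsilon n$ indices with the following property. If $U'$ is freshly drawn from the law of $U$ given $(B,X_Q)$, then for every $f$ the laws of $(X_f,B,U)$ and $(X_f,B,U')$ are within total variation distance $\sqrt{\delta/\varepsilon}$.*

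*Proof.* Start with $Q=\emptyset$. While some $f$ has $I(X_f;U\mid B,X_Q)>\delta/\varepsilon$, add it to $Q$. By the chain rule, at most $\varepsilon n$ indices are added. At termination, apply Pinsker's inequality. □

### 4.3 Polarization of Fisher Information

Let $W\in\mathbb R^n$ have finite second moments. For $\tau>0$, define

$$u=\mathbb E[g\mid W+\sqrt\tau g],\qquad P_\tau(W)=\mathbb E[uu^\top],\qquad\Gamma_\tau(W)=P_\tau(W)^{-1}-I .$$

The matrix $P_\tau(W)/\tau$ is the Fisher information matrix of $W+\sqrt\tau g$. We have $P_\tau\preceq I$, and $P_\tau$ is invertible because $\mathbb E[u(W+\sqrt\tau g)^\top]=\sqrt\tau I$. For $t>0$, let

$$\Phi_t(W;\tau)=\mathrm{tr}\,(I+t\,\Gamma_\tau(W))^{-1}=\sum_i\frac{\lambda_i}{\lambda_i+t(1-\lambda_i)},$$

where the $\lambda_i$ are the eigenvalues of $P_\tau(W)$. For large $t$, this roughly counts the eigenvalues close to 1. For small $t$, it roughly counts those not close to 0.

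We need three standard facts. The third is the matrix form of Stam's inequality [19, 22].

**Lemma 4.** *For independent $W_1,\dots,W_k$:*

1. $\Gamma_\tau(W_1)\succeq I-P_\tau(W_1)=\tau^{-1}\,\mathbb E\,\mathrm{Cov}(W_1\mid W_1+\sqrt\tau g)$.
2. $P_\tau(W_1+W_2)\preceq P_\tau(W_1)$.
3. $\Gamma_{k\tau}(\sum_jW_j)\succeq\frac1k\sum_j\Gamma_\tau(W_j)$.

*Proof.* Part 1 follows from the law of total covariance and from $1/\lambda-1\ge1-\lambda$. Part 2 follows from the tower property and Jensen's inequality.

For Part 3, let $Y=\sum_j(W_j+\sqrt\tau g_j)$, $u_j=\mathbb E[g_j\mid W_j+\sqrt\tau g_j]$ and $U=\mathbb E[k^{-1/2}\sum_jg_j\mid Y]$. Then $\mathbb E[u_j\mid Y]=U/\sqrt k$ for each $j$. Put $P_j=P_\tau(W_j)$ and $B_j=(\sum_iP_i^{-1})^{-1}P_j^{-1}$. Since $\sum_jB_j=I$, we have $U=\sqrt k\,\mathbb E[\sum_jB_ju_j\mid Y]$. Therefore

$$\mathbb E[UU^\top]\preceq k\sum_jB_jP_jB_j^\top=k\Big(\sum_jP_j^{-1}\Big)^{-1}.$$

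Inverting proves the claim. □

The next inequality says that if convolution barely reduces Fisher information, then $P_\tau$ is nearly a projection. Its Hermite-expansion step follows an idea of Brown [5] and Barron [1].

**Lemma 5.** *Let $W_1,W_2,W_3$ be independent. Put $P_i=P_\tau(W_i)$ and $P'=P_{2\tau}(W_1+W_2+W_3)$. Then*

$$\mathrm{tr}(P_1-P_1^2)\le4\,\mathrm{tr}(P_1+P_2+P_3-3P').$$

*Proof.* By scaling, take $\tau=1$. Write $u_i(g)=\mathbb E[g\mid W_i+g]$, which is a function of $W_i+g$, and define $u_i(g')$ likewise. Let $Y=W_1+W_2+W_3+g+g'$ and $U=\mathbb E[g+g'\mid Y]$, so that $\mathbb E|U|^2=2\,\mathrm{tr}P'$.

For $i\ne j$, the tower property gives $U=\mathbb E[u_i(g)+u_j(g')\mid Y]$. Hence

$$\delta_{ij}:=\mathbb E|u_i(g)+u_j(g')-U|^2=\mathrm{tr}(P_i+P_j-2P').$$

Comparing the pairs $(1,3)$ and $(2,3)$ shows that $\mathbb E|u_1(g)-u_2(g)|^2\le2(\delta_{13}+\delta_{23})$. Let $\varphi_i(g)=\mathbb E[u_i(g)\mid g]$. Given $g$, the vectors $u_1(g)$ and $u_2(g)$ are independent. Therefore

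$$\mathbb E|u_1(g)-\varphi_1(g)|^2\le2(\delta_{13}+\delta_{23}).\tag{4}$$

Next, $\mathbb E[U\mid g,g']$ is a function of $z=(g+g')/\sqrt2$. By Jensen's inequality, $\varphi_1(g)+\varphi_2(g')$ is thus within squared $L^2$ distance $\delta_{12}$ of a function of $z$. Let $\varphi_i^{(k)}$ be the Hermite component of degree $k$. The constant components vanish, and $\mathbb E[\varphi_i^{(k)}(g)\mid z]=2^{-k/2}\varphi_i^{(k)}(z)$. It follows that

$$\delta_{12}\ge\sum_{k\ge1}\Big(\|\varphi_1^{(k)}\|^2+\|\varphi_2^{(k)}\|^2-2^{-k}\|\varphi_1^{(k)}+\varphi_2^{(k)}\|^2\Big)\ge\frac12\sum_{k\ge2}\|\varphi_1^{(k)}\|^2.\tag{5}$$

Finally, $\mathbb E[u_1(g)g^\top]=P_1$, so $\varphi_1^{(1)}(g)=P_1g$. By orthogonality,

$$\mathrm{tr}P_1=\mathbb E|u_1(g)-\varphi_1(g)|^2+\mathrm{tr}P_1^2+\sum_{k\ge2}\|\varphi_1^{(k)}\|^2 .$$

With (4) and (5), this gives $\mathrm{tr}(P_1-P_1^2)\le2(\delta_{12}+\delta_{13}+\delta_{23})$, as claimed. □

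Iterating the inequality produces a subspace. The conclusion is similar in spirit to Hochman's inverse theorem for entropy in fixed dimension [10]. Here it is essential that the number of summands does not depend on $n$.

**Lemma 6.** *Let $W_1,\dots,W_{3^r}$ be independent, and let $0<t\le1\le T$. Then*

$$\Phi_t\Big(\sum_jW_j;\,2^r\tau\Big)\le3^{-r}\sum_j\Phi_T(W_j;\tau)+\frac{12\,T}{t\,r}\,n .$$

*Proof.* Arrange the summands as the leaves of a ternary tree. A node at height $i$ carries the sum of its leaves and the noise level $2^i\tau$.

For every $s>0$, the map $\Gamma\mapsto\mathrm{tr}(I+s\Gamma)^{-1}$ is decreasing and convex. By Parts 2 and 3 of Lemma 4, the value of $\Phi_s$ at a node is at most its average over any two children. Hence the level average of $\Phi_s$ is nonincreasing in the height.

In particular, the level average of $\Phi_1=\mathrm{tr}P$ lies in $[0,n]$, so it drops by at most $n/r$ between some heights $i$ and $i+1$. By Lemma 5, the average of $\mathrm{tr}(P-P^2)$ at height $i$ is at most $12n/r$. For $\lambda\in[0,1]$,

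$$\frac{\lambda}{\lambda+t(1-\lambda)}-\frac{\lambda}{\lambda+T(1-\lambda)}\le\frac Tt\,\lambda(1-\lambda).$$

So at height $i$, the averages of $\Phi_t$ and $\Phi_T$ differ by at most $12Tn/(tr)$. Now use the monotonicity of $\Phi_t$ above height $i$ and that of $\Phi_T$ below it. □

## 5 THEORETICAL ANALYSIS

### 5.1 Analysis of Concentrated Priors

**Theorem 1.** *Consider a location-scale prior whose shape has finite differential entropy. Let $n,\sigma\to\infty$ with $\sigma^2/\mu\to0$. Then for every fixed $\rho>0$ and $q\in\{1,2\}$,*

$$\mathrm{OPT}_q(\rho\,n\log_2\sigma)\to L_q(\rho).$$

*Proof.* Lemma 1 gives the upper bound. For the lower bound, we may assume $\rho<1$. Consider any algorithm with $\rho n\log_2\sigma$ bits and $\mathrm{err}_q\le2$. Fix $\varepsilon\in(0,1)$. Constants in $O(\varepsilon)$ are absolute, and all inequalities hold sufficiently far along the sequence.

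**Step 0: Parameters.** Choose a finite-valued quantizer $\kappa$ with $\mathbb E(\xi_1-\kappa(\xi_1))^2\le\varepsilon^2$, and let $\bar\kappa=\max(1,\max|\kappa|)$. Choose $\delta\in(0,1)$ with $4\bar\kappa^2\sqrt{\delta/\varepsilon}\le\varepsilon$. Then choose $\eta\in(0,1)$ with

$$h(\xi_1+\eta g\mid\kappa(\xi_1))-h(\xi_1\mid\kappa(\xi_1))\le\delta/2.\tag{6}$$

This is possible because the finitely many conditional laws have finite variance and entropy, and entropy is upper semicontinuous under weak convergence with converging second moments. Set

$$\beta=(\delta\eta)^2,\quad t=\varepsilon\beta,\quad\alpha=\varepsilon^5,\quad T=\frac2{\alpha\varepsilon^2},\quad G=\lceil(\alpha\varepsilon)^{-2}\rceil,\quad r=\Big\lceil\frac{12T}{t\varepsilon}\Big\rceil,\quad E=3^rG .$$

None of these depends on $n$, $\mu$ or $\sigma$. Finally, set

$$\tau=\frac{\eta^2\sigma^2}{2^rG},\qquad K=\Big\lfloor\frac{\sigma^2}{\ln^2\sigma}\Big\rfloor,\qquad a_0=\lfloor\mu/2\rfloor,\qquad c=\Big\lfloor\frac{a_0}{2EK}\Big\rfloor,$$

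and let $p<1/2$ solve $Kcp(1-p)=\alpha\tau$. Since $\sigma^2=o(\mu)$, we have $p\to0$, $c/\ln^2\sigma\to\infty$ and $cp\to\infty$.

**Step 1: The beginning of the stream contains independent noise.** Cut $[0,p)$ into $EK$ equal *slots*, and group them into $E$ *epochs* of $K$ consecutive slots.

We generate the timestamps as follows. Each item receives a uniform label in $\{1,\dots,EK\}$ and is independently declared *early* with probability $p$. An early item gets a uniform time in the slot named by its label. A late item gets a uniform time in $[p,1]$.

For each key, draw labels for $a_0$ *base items*, regardless of $a_f$. The key's actual items are the first $\min(a_f,a_0)$ base items and $b_f=\max(a_f-a_0,0)$ *extra items*. Call the key *unbalanced* if some label occurs on fewer than $c$ base items. By Chernoff's bound, this has probability at most $EKe^{-c/4}$. Call the key *exceptional* if it is unbalanced or if $a_f<a_0$.

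For a non-exceptional key $f$, call the first $c$ base items of each label *free*, and let $x_{k,f}$ be the number of early free items with label $k$. An exceptional key has no free items, and we let its $x_{k,f}$ be independent dummy variables with law $\mathrm{Bin}(c,p)$.

Let $R_f$ record the following data:

- whether $f$ is exceptional, and $a_f$ if it is;
- the timestamps of its early items that are not free;
- for each slot and for $[p,1]$, an infinite list of independent uniform times, from which its early free items and its late items take their timestamps.

Let $R$ consist of $R_1,\dots,R_n$ and the seed. The $x_{k,f}$ are i.i.d. $\mathrm{Bin}(c,p)$ and independent of $(\xi,R)$. Given $R$, the state after slot $k$ is a function of the state before it and of $x_k=(x_{k,f})_f$.

We claim that

$$I(\xi_f;R_f)\to0.\tag{7}$$

Let $z_f\sim\mathrm{Bin}(b_f,p)$ count the early extra items. Then $R_f$ is a function of $z_f$, of $\min(a_f,a_0)$, of $a_f\mathbf 1\{f\text{ unbalanced}\}$, and of randomness that is independent of $(\xi_f,z_f)$ and includes the base labels. Hence

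$$I(\xi_f;R_f)\le I(\xi_f;z_f)+H(\min(a_f,a_0))+EKe^{-c/4}H(a_f).$$

The last term vanishes because $H(a_f)\le\ln\sigma+O(1)$. The middle term vanishes because $\mathbb P[a_f<a_0]\le4\sigma^2/\mu^2=o(1/\mu)$. For the first term, we use the bound $D(\mathrm{Bin}(b,p)\,\|\,\mathrm{Poi}(bp))\le p^2/(1-p)$ from [14]. With $\lambda=p\,\mathbb Eb_f$, it gives

$$I(\xi_f;z_f)\le\mathbb E\,D(\mathrm{Bin}(b_f,p)\,\|\,\mathrm{Poi}(\lambda))\le\frac{p^2}{1-p}+\frac{\mathbb E(b_fp-\lambda)^2}{\lambda}=O\Big(p^2+\frac{p\sigma^2}\mu\Big).$$

This proves (7).

Let $M^{(j)}$ be the state after epoch $j$, and define

$$\mathcal F_j=(R,M^{(1)},\dots,M^{(j)}),\qquad\Omega=\mathcal F_E,\qquad N=\sum_{k=1}^{EK}x_k,\qquad Y=\xi-N/\sigma .$$

For a non-exceptional key, $a_f-N_f=\lfloor\mu+\sigma Y_f\rfloor$. So $(Y,R)$ determines the number of late items of every key, and hence the whole stream after time $p$. *The algorithm's estimates are therefore functions of $(Y,\Omega)$.*

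**Step 2: Each epoch leaves much uncertainty.** Let $N^{(j)}$ be the sum of the $x_k$ in epoch $j$. Its coordinates have variance $\alpha\tau$. Define

$$X_j=\frac{N^{(j)}-\mathbb EN^{(j)}}{\sqrt{\alpha\tau}},\qquad U_j=X_j+\frac{g_j}{\sqrt\alpha},\qquad C_j=\mathbb E\big[\mathrm{Cov}(X_j\mid\mathcal F_j,U_j)\,\big|\,\mathcal F_j\big].$$

We show that

$$\mathbb E\,\mathrm{tr}\,C_j\ge(1-\rho-O(\varepsilon))n,\qquad0\preceq C_j\preceq I/\alpha,\qquad\mathbb E[C_j\mid\mathcal F_{j-1}]\preceq I.\tag{8}$$

The second statement follows from Part 1 of Lemma 4. The third is the law of total covariance, since $X_j$ is independent of $\mathcal F_{j-1}$.

For the first statement, the Gaussian capacity bound gives $I(X_j;U_j\mid\mathcal F_j)\le\alpha n/2$. Lemma 3 yields a set $Q$ of at most $\varepsilon n$ keys and a resampled $U_j'$, with total variation error at most $\varepsilon^2$. Evaluate the estimator $\mathbb E[X_{j,f}\mid\mathcal F_j,U_j]$ at $U_j'$ instead of $U_j$. Both $X_{j,f}$ and this estimator have fourth moment at most 4, so their difference has fourth moment at most 64. By coupling and Cauchy–Schwarz,

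$$\mathrm{mmse}(X_j\mid\mathcal F_j,X_{j,Q})\le\mathbb E\,\mathrm{tr}\,C_j+8\varepsilon n.$$

Now condition on $\mathcal F_{j-1}$, and augment the algorithm's state with the running totals of $x_{k,f}$ within the epoch for $f\in Q$. These totals are integers of variance $O(\sigma^2)$, so the augmented state has entropy at most $(\rho+\varepsilon+o(1))n\ln\sigma$. Moreover, $\ln K\sim2\ln\sigma$, and the standardized $\mathrm{Bin}(c,p)$ law tends to $\mathcal N(0,1)$ in quadratic Wasserstein distance. By Lemma 2, the left-hand side above is at least $(1-\rho-\varepsilon-o(1))n$. This proves (8).

**Step 3: The accumulated uncertainty defines a subspace.** Given $R$, prescribing the states $M^{(1)},\dots,M^{(E)}$ imposes a separate condition on the inputs of each epoch. Hence the $N^{(j)}$ are independent given $\Omega$, and the law of $N^{(j)}$ given $\Omega$ is its law given $\mathcal F_j$. In this step, $P$, $\Gamma$ and $\Phi$ refer to these conditional laws.

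Group the epochs into $3^r$ runs of $G$ consecutive epochs. For one run, let $W$ be the sum of its $N^{(j)}$ and let $\bar C$ be the average of its $C_j$. Parts 1 and 3 of Lemma 4 give $\Gamma_{G\tau}(W)\succeq\alpha\bar C$.

For $x\ge0$, we have $(1+2x/\varepsilon^2)^{-1}\le(1-x)^2+\varepsilon$, as one checks separately for $x\le\varepsilon/2$ and $x>\varepsilon/2$. Therefore

$$\Phi_T(W;G\tau)\le\|I-\bar C\|_F^2+\varepsilon n .$$

Let $\bar D$ be the average of $\mathbb E[C_j\mid\mathcal F_{j-1}]$ over the run. Martingale differences are orthogonal, so (8) gives

$$\mathbb E\|\bar C-\bar D\|_F^2\le\frac n{\alpha^2G}\le\varepsilon^2n .$$

Since $0\preceq\bar D\preceq I$, it also gives

$$\mathbb E\|I-\bar D\|_F^2\le\mathbb E\,\mathrm{tr}(I-\bar D)=\mathbb E\,\mathrm{tr}(I-\bar C)\le(\rho+O(\varepsilon))n .$$

Thus $\mathbb E\,\Phi_T(W;G\tau)\le(\rho+O(\varepsilon))n$. Applying Lemma 6 to the $3^r$ runs, with $2^rG\tau=\eta^2\sigma^2$, we obtain

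$$\mathbb E\,\Phi_t(N;\eta^2\sigma^2)\le(\rho+O(\varepsilon))n .$$

Let $P=P_{\eta^2\sigma^2}(N)$. Let $\Pi$ project onto its eigenvectors with eigenvalue above $\beta$, and put $\Pi'=I-\Pi$. These matrices are functions of $\Omega$. Each eigenvalue above $\beta$ contributes at least $1/(1+\varepsilon)$ to $\Phi_t$. Hence

$$\mathbb E\,\mathrm{rank}\,\Pi\le(\rho+O(\varepsilon))n,\qquad\mathrm{tr}(\Pi'P)\le\beta n.\tag{9}$$

**Step 4: The subspace carries almost all useful information.** The matrix $\Pi$ depends slightly on $\xi$ through $R$, and we first remove this dependence. Independently for each $f$, and conditionally on $R_f$, couple $\xi_f$ maximally with a variable $\tilde\xi_f$ of law $\nu$. Then $\tilde\xi\sim\nu^{\otimes n}$ is independent of $(R,x)$, and hence of $(\Omega,N)$. By (7) and Pinsker's inequality, $\mathbb P[\xi_f\ne\tilde\xi_f]\to0$. Both variables have law $\nu$, so $\mathbb E(\xi_f-\tilde\xi_f)^2\to0$.

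Define

$$J_f=\kappa(\tilde\xi_f),\qquad\tilde W=-N/\sigma+\eta g,\qquad Y'=\tilde\xi+\tilde W .$$

We claim that

$$I(J;Y\mid Y',\Omega)\le\delta n,\qquad I(\tilde\xi;Y'\mid\Pi\tilde\xi,\Omega)\le\delta n.\tag{10}$$

For the first inequality, let $h_\eta=\frac12\ln(2\pi e\eta^2)$. The maximum-entropy bound gives

$$h(Y\mid Y',\Omega)\le h(Y-Y')\le n(h_\eta+o(1)).$$

Let $Z$ be the pair consisting of $J_1$ and the first coordinate of $\tilde\xi+\eta g$. Since $\Omega$ is a function of $(R,x)$, and the keys are independent,

$$h(Y\mid Y',\Omega,J)\ge h(Y\mid Y',R,x,J)=n\,h(\xi_1\mid R_1,Z).$$

Given $\tilde\xi_1$, the pair $Z$ is independent of $(\xi_1,R_1)$. Hence $I(\xi_1;R_1,Z)\le I(\xi_1;R_1)+I(\tilde\xi_1;Z)$. Using $h(\xi_1)=h(\tilde\xi_1)$, followed by (7) and (6), we get

$$\begin{aligned}h(\xi_1\mid R_1,Z)&\ge h(\tilde\xi_1\mid Z)-o(1)\\&=h(\tilde\xi_1\mid J_1)+h_\eta-h\big((\tilde\xi+\eta g)_1\mid J_1\big)-o(1)\;\ge\;h_\eta-\delta/2-o(1).\end{aligned}$$

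Subtracting the two entropy bounds proves the first inequality.

For the second inequality, condition on $\Omega$. Then $\tilde\xi$ and $\tilde W$ are independent, and $\tilde W$ has Fisher information matrix $P/\eta^2$. Let $\gamma\sim\mathcal N(0,\Pi'/\delta)$ be independent of both. We have

$$\begin{aligned}I(\tilde\xi;Y'\mid\Pi\tilde\xi)&=h(\Pi'\tilde\xi+\tilde W\mid\Pi\tilde\xi)-h(\tilde W)\\&\le h(\Pi'\tilde\xi+\gamma+\tilde W)-h(\tilde W)\\&=I(\tilde\xi;\Pi'\tilde\xi+\gamma+\tilde W)+\big[h(\tilde W+\gamma)-h(\tilde W)\big].\end{aligned}$$

The first term is at most $I(\tilde\xi;\Pi'\tilde\xi+\gamma)\le\delta n/2$, by the Gaussian capacity bound. For the bracket, de Bruijn's identity says that the derivative of $h(\tilde W+\sqrt s\,\gamma)$ in $s$ is $\mathrm{tr}(\Pi'F_s)/(2\delta)$, where $F_s$ is the Fisher information matrix of $\tilde W+\sqrt s\,\gamma$. By Part 2 of Lemma 4, $F_s\preceq P/\eta^2$. By (9), the bracket is therefore at most $\beta n/(2\delta\eta^2)=\delta n/2$. This proves (10).

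**Step 5: Extracting the sketch.** Let $\mathcal E(B)$ be the least value of $\frac1n\sum_f\mathbb E|\hat J_f-J_f|^q$ over estimators based on $B$. Estimates may be clipped to $[-\bar\kappa,\bar\kappa]$, so the loss is at most $4\bar\kappa^2$. By Lemma 3 and the choice of $\delta$,

$$I(J;U\mid B)\le\delta n\quad\Longrightarrow\quad\mathcal E(B,J_Q)\le\mathcal E(B,U)+\varepsilon\ \text{ for some }|Q|\le\varepsilon n.\tag{11}$$

The variables $(a_f-\mu)/\sigma$, $\tilde\xi_f$ and $J_f$ are within $\varepsilon+o(1)$ of one another in $L^2$. By Step 1, therefore, $\mathcal E(Y,\Omega)\le\mathrm{err}_q+O(\varepsilon)$. The first inequality of (10) and (11) give a set $Q_1$ with

$$\mathcal E(Y',\Omega,J_{Q_1})\le\mathrm{err}_q+O(\varepsilon).$$

The second inequality of (10) and the chain rule give $I(J;Y'\mid\Pi\tilde\xi,\Omega,J_{Q_1})\le\delta n$. Applying (11) again gives a set $Q_2$ with

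$$\mathcal E(\Pi\tilde\xi,\Omega,J_{Q_1\cup Q_2})\le\mathrm{err}_q+O(\varepsilon).$$

Since $\tilde\xi$ is independent of $\Omega$, for each value of $\Omega$ the pair $(\Pi\tilde\xi,\tilde\xi_{Q_1\cup Q_2})$ is a fixed linear sketch of a vector with law $\nu^{\otimes n}$. It needs $m(\Omega)\le\mathrm{rank}\,\Pi+2\varepsilon n$ rows. By (1), (9), and the monotonicity and convexity of $L_q$,

$$L_q(\rho+O(\varepsilon))\le\mathbb E\,L_q\big(m(\Omega)/n\big)\le\mathrm{err}_q+O(\varepsilon).$$

Letting $\varepsilon\to0$ completes the proof. □

#### 5.1.1 Comparison to the CCB-Sketch

For the Gaussian shape and $\rho<1$, we have $L_2(\rho)=1-\rho$. By (2), the one-row CCB-Sketch is then asymptotically optimal in squared error.

Other shapes can be far more compressible. If $\nu$ is sufficiently concentrated near $\pm1$, the single counter $\sum_{f\le b}2^f\xi_f$ reveals $b$ signs with high probability, so $L_2(1/b)$ is close to zero. Theorem 1 says that all gains from the shape of a concentrated prior are already available through the choice of a matrix and a decoder.

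#### 5.1.2 Query Complexity

For a fixed shape, budget and tolerance $\varepsilon$, the sketch of Lemma 1 touches $O(1)$ counters per update and per query. It comes within $\varepsilon$ of algorithms that may read their entire memory and compute without limit. We do not bound the dependence of this constant on $\varepsilon$.

### 5.2 Analysis of Poisson Priors

**Theorem 2.** *Consider a shifted Poisson prior with any shift, and let $n,\sigma\to\infty$. For every fixed $0<\rho<1$,*

$$\mathrm{OPT}_2(\rho\,n\log_2\sigma)\to1-\rho,$$

*and the one-row CCB-Sketch of §3.2 attains this limit.*

*Proof.* The upper bound is (2). For the lower bound, cut $[0,1]$ into $K=\lfloor\sigma^2/\ln\sigma\rfloor$ equal slots. The Poisson items have independent $\mathrm{Poi}(\sigma^2/K)$ counts for all keys and slots, and $\sigma^2/K\to\infty$.

Condition on the seed, on the timestamps of the $a_0$ fixed items of each key, and on lists of uniform times for each key and slot. The state after a slot is then a function of the previous state and the slot's counts. Lemma 2 applies with $H=\rho n\ln\sigma$ and $\ln K\sim2\ln\sigma$, and gives $\mathrm{err}_2\ge1-\rho-o(1)$. □

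In particular, an algorithm with $o(\log\sigma)$ bits per key explains a vanishing fraction of the variance of a Poisson trace.

### 5.3 Analysis of Dispersed Priors

Let $D_q(\rho)$ be Shannon's distortion-rate function of $\nu$. It is the infimum of $\mathbb E|\hat\xi-\xi_1|^q$ over joint laws with $I(\xi_1;\hat\xi)\le\rho\ln2$, and it is continuous for $\rho>0$. By the source coding theorem [2, 6], block codes with $\rho$ bits per coordinate can approach this distortion and cannot go below it.

**Theorem 3.** *Consider a location-scale prior with $n,\sigma\to\infty$. Fix $\rho>0$ and $q\in\{1,2\}$.*

*(i) If $\sigma^2/\mu\to\infty$, then $\mathrm{OPT}_q(\rho\,n\log_2\sigma)\to0$.*

*(ii) If $\sigma^2/(\mu\ln\sigma)\to\infty$ and $n/\ln\sigma\to\infty$, then $\mathrm{OPT}_q(\rho n)\to D_q(\rho)$.*

*Proof.* We use the rotating sketch with $G=O(\ln\sigma)$ and $G\mu=o(\sigma^2)$. Without saturation, the count of key $f$ is $\mathrm{Bin}(a_f,1/G)$. Saturation changes the count only if $a_f>\sigma^2$. Hence

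$$\mathbb E(\tilde a_f-a_f)^2\le G\,\mathbb Ea_f+\mathbb E[a_f^2\,\mathbf 1\{a_f>\sigma^2\}].$$

The first term is $o(\sigma^2)$ because $\mathbb Ea_f=\mu+o(\sigma)$. Once $\mu\le\sigma^2/2$, the second is at most $4\sigma^2\,\mathbb E[\xi_f^2\mathbf 1\{\xi_f>\sigma/2\}]=o(\sigma^2)$. So $(\tilde a_f-\mu)/\sigma\to\xi_f$ in $L^2$.

Perturbing a point increases the error of nearest-codeword encoding by at most twice the perturbation. Thus the limiting error of the sketch is at most the distortion of its codebook on $\nu^{\otimes b}$. Besides the codeword indices, the sketch uses

$$(n/G+b)(2\log_2\sigma+O(1))+O(\log G)$$

bits of working memory.

For (i), take $G=\lceil4/\rho\rceil$, $b=1$, and a finite codebook with arbitrarily small distortion. The indices take $O(n)$ bits, so the budget is eventually met.

For (ii), take $\rho'<\rho$ and a codebook of rate $\rho'$ with distortion at most $D_q(\rho')+\varepsilon$. With $G=\lceil\ln\sigma/\varepsilon\rceil$, the working memory is $O(\varepsilon n)$, which fits for small $\varepsilon$. Let $\varepsilon\to0$ and then $\rho'\to\rho$. Conversely, the estimates of any $\rho n$-bit algorithm carry at most $\rho n$ bits of information about $\xi$. The converse of the source coding theorem gives $\mathrm{err}_q\ge D_q(\rho)-o(1)$. □

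#### 5.3.1 Comparison to Linear Sketches

If $\nu$ has finite entropy and $\rho<1$, the entropy bound for sample distortion [9] states that

$$L_2(\rho)\ge(1-\rho)\left(\frac{e^{2h(\nu)}}{2\pi e}\right)^{1/(1-\rho)}>0 .$$

For every such shape, the conclusion of Theorem 1 for squared error therefore holds when $\sigma^2/\mu\to0$ and fails when $\sigma^2/\mu\to\infty$. Geometric volumes, the second synthetic family in [7], have an exponential shape with $\mu=\sigma$. They fall under Part (ii) whenever $n/\ln\sigma\to\infty$.

## 6 CONCLUSION

For i.i.d. volumes arriving in random order, the dispersion of the prior decides what kind of algorithm is best. Under a concentrated prior with a finite-entropy shape, arrival noise forces every one-pass algorithm to pay $\log_2\sigma$ bits for each direction it retains. Linear counters with local Bayesian queries are then asymptotically optimal. Under a dispersed prior, a short observation of each key suffices, and reusing counters removes this cost.

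Our results are asymptotic and assume a known key set. They leave open the regime $\sigma^2=\Theta(\mu)$ beyond the shifted Poisson case, algorithms with several passes, and an explicit formula for $L_q$ for general shapes.
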